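# A short proof of sure screening for group feature screening based on Gini impurity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Deng and Xu introduced GP-SIS, which screens groups of covariates by their Gini purity gain. We give a short proof of its sure screening theorems. The conditional Gini impurity is a least-squares minimum, so its sample version is at most the average loss of the true class probabilities, and Hoeffding's inequality applies to that average. For independent, identically distributed data satisfying the original minimum signal condition, this gives explicit finite-sample bounds. They cover categorical covariates, and covariates with continuous distribution functions sliced at sample percentiles. Under the original growth conditions they imply the published bounds, without the balance and density conditions. The ranking consistency theorem also follows if the number of covariates $p$ satisfies $\log p=o(n)$. An example shows that, as printed, it can fail otherwise.

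**Keywords:** ultrahigh-dimensional; group feature screening; Gini impurity; sure screening; least squares

**Mathematics Subject Classification:** 62H30, 62R07

## 1. Introduction

Feature screening reduces a very large set of covariates before a model is fitted. Following Fan and Lv [4], a procedure has the sure screening property if it retains every active covariate with probability tending to one.

For a categorical response, Ni and Fang [9] screened single covariates by information gain, and He and Deng [5] extended this approach to groups. Sang and Dang [12] screened groups by Gini distance correlation. Wang et al. [14] used the decrease in Gini impurity and called their procedure GP-SIS. Their main result is its sure screening property, for categorical covariates (their Theorem 3.1) and for mixed covariates (their Theorem 3.2). The first proof splits the estimation error into four sums and controls every cell probability and every conditional class probability. One step, their Lemma 2(c), treats a within-cell frequency as an average of $n$ independent terms, although only the observations in that cell contribute. The second proof relies on a concentration lemma quoted from [5].

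The Gini gain has also been studied for decision trees. Rutkowski et al. [11] bounded its fluctuations by McDiarmid's inequality. De Rosa and Cesa-Bianchi [3] also controlled the bias, for two classes and binary splits. Pham et al. [10] obtained a bounded-difference constant that does not depend on the number of classes. Closest in spirit to our argument, Klusowski and Tian [7] bounded the impurity reduction of an optimal regression stump from below by testing it against the population marginal regression function. For sliced variables, Mai and Zou [8] compared sample slices with population slices. Ta and Vu [13, Lemmas 5 and 8] bounded the effect of moving a split point by the fraction of observations that it crosses.

In this study, we prove both sure screening theorems of [14] from one identity and Hoeffding's inequality. An active group is lost only if its gain is *underestimated*, so an upper bound on the sample conditional impurity is enough. This impurity is a minimum of squared losses, and we bound it by inserting the true class probabilities. The resulting proof controls no individual cell, no random denominator and no bias term. The least-squares form of the Gini impurity is classical (Breiman et al. [1], with the loss of Brier [2]), and comparing an empirical minimizer with a population minimizer is a standard device. Our contribution is to reduce the theorems of [14] to these facts, which also weakens their hypotheses and sharpens their bounds.

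Section 2 recalls GP-SIS and gives its least-squares form. Section 3 states the theorems. Section 4 contains two examples concerning their hypotheses, and Section 5 concludes. The proofs are in the Appendix.

## 2. Group feature screening procedure

We recall the population index first, and then its estimator.

### 2.1. Gini impurity and purity gain

Let $Y\in\{1,\dots,R\}$, with $R\ge2$, and let $X$ consist of $p$ covariates divided into groups $X_1,\dots,X_G$. We observe $n\ge2$ independent copies $(x_i,y_i)$ of $(X,Y)$. The distribution and the dimensions may depend on $n$.

Each covariate either has finitely many categories or has a continuous distribution function $F$. In the second case it is cut into $J\ge 2$ right-closed slices at its $k/J$-th percentiles, $k=1,\dots,J-1$. We call these percentiles *cut points*, and $J$ may vary between covariates. A covariate sliced at fixed known points, such as standard normal percentiles, counts as categorical.

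The combinations of categories and slices in group $g$ form $N_g\ge2$ cells. Let $K_g$ be the total number of cut points in the group, and put
$$N=\max_g N_g,\qquad K=\max_g K_g .$$
Since $1+\sum_l(J_l-1)\le\prod_l J_l$ for positive integers $J_l$, we have $K+1\le N$.

Fix $g$, and let $Z$ be the cell containing $X_g$. Suppressing $g$ in the notation, write
$$p_r=P(Y=r),\qquad w_j=P(Z=j),\qquad m_j=\big(P(Y=r\mid Z=j)\big)_{r=1}^R .$$
If $w_j=0$, let $m_j$ be any probability vector. With $\|\cdot\|$ the Euclidean norm, the conditional Gini impurity and the adjusted purity gain [14, Eq (2.8)] are
$$Gini(Y|X_g)=\sum_j w_j\big(1-\|m_j\|^2\big),\qquad 
e_g=\frac{1-\sum_r p_r^2-Gini(Y|X_g)}{\log N_g}. \tag{2.1}$$

### 2.2. The screening procedure and its least-squares form

The $k/J$-th percentile $q$ of a continuous covariate is estimated by its $\lceil nk/J\rceil$-th order statistic $\hat q$. Let $z_i$ be the cell of observation $i$ under the true cut points, and $\hat z_i$ its cell under the estimated ones. For a categorical group, $\hat z_i=z_i$.

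Replacing the distribution of $(Z,Y)$ by the empirical distribution of the pairs $(\hat z_i,y_i)$ defines $\hat p_r$, $\hat w_j$, $\hat m_j$, $\widehat{Gini}(Y|X_g)$ and $\hat e_g$.

Let $D\neq\emptyset$ be the set of active groups, those on which the conditional distribution of $Y$ given $X$ depends, and let $I=\{1,\dots,G\}\setminus D$. GP-SIS selects
$$\hat D=\{g:\hat e_g\ge cn^{-\tau}\},$$
where $c$ and $\tau$ are the constants of Condition (C2) below.

Let $u_r$ be the $r$-th coordinate vector of $\mathbb R^R$. A *forecast* $a=(a_j)$ assigns a probability vector $a_j\in\mathbb R^R$ to each cell. Its loss $\|u_r-a_j\|^2=1-2a_{jr}+\|a_j\|^2$ lies in $[0,2]$. Define
$$L(a)=E\|u_Y-a_Z\|^2,\qquad 
\hat L(a)=\frac1n\sum_{i=1}^n\|u_{y_i}-a_{\hat z_i}\|^2,\qquad
\tilde L(a)=\frac1n\sum_{i=1}^n\|u_{y_i}-a_{z_i}\|^2 .$$

**Proposition 2.1.** *With minima taken over all forecasts,*
$$Gini(Y|X_g)=L(m)=\min_a L(a),\qquad \widehat{Gini}(Y|X_g)=\hat L(\hat m)=\min_a\hat L(a).$$

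For a categorical group, $\hat L=\tilde L$. The next proposition bounds their difference when cut points are estimated.

**Proposition 2.2.** *Almost surely, for every forecast $a$,*
$$|\hat L(a)-\tilde L(a)|\le 2\sum_q\Big(|F_n(q)-F(q)|+\frac1n\Big).$$
*The sum runs over the $K_g$ cut points of the group, and $F$ and $F_n$ are the true and empirical distribution functions of the covariate to which $q$ belongs.*

## 3. Group feature screening property

For comparison, we list the conditions of [14] with their original numbers.

**Condition 1 (C1).** *For positive constants $c_1,c_2$ with $c_1+c_2\le R$, all $p_r$ and all entries of the $m_j$ lie in $[c_1/R,c_2/R]$, and all $w_j$ lie in $[c_1/N_g,c_2/N_g]$.*

**Condition 2 (C2).** *$\min_{g\in D}e_g\ge2cn^{-\tau}$, for constants $c>0$ and $0\le\tau<1/2$.*

**Condition 3 (C3).** *$R=O(n^\varepsilon)$ and $N=O(n^\kappa)$, with $\varepsilon,\kappa\ge0$ and $2\tau+2\varepsilon+2\kappa<1$.*

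**Condition 4 (C4).** *The densities of the continuous $X_g$ given $Y=r$ are positive on their domains and uniformly bounded.*

**Condition 5 (C5).** *The densities of the continuous $X_g$ are continuous and at least $c_4n^{-\rho}$ on their domains, with $c_4>0$ and $0\le\rho<1/2$.*

**Condition 6 (C6).** *$R=O(n^\varepsilon)$ and $N=O(n^\kappa)$, with $\varepsilon,\kappa,\rho\ge0$ and $2\tau+2\varepsilon+2\kappa+2\rho<1$.*

**Condition 7 (C7).** *$\liminf_{n\to\infty}\{\min_{g\in D}e_g-\max_{g\in I}e_g\}\ge\delta$, for a constant $\delta>0$.*

Our proofs do not use (C1), (C4) or (C5), apart from the continuity of the distribution functions assumed in Section 2, which (C4) implies. Conditions (C3) and (C6) serve only to convert the finite-sample bounds into asymptotic ones. Condition (C2) is not repeated in the statement of Theorem 3.2 of [14], but it is part of the definition of $\hat D$ there and is used in the proof. We state it explicitly, and Model 1 in Section 4 shows that it cannot be omitted.

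**Theorem 3.1** (Sure screening property, categorical covariates)**.** *If all covariates are categorical and (C2) holds, then*
$$P(D\subseteq\hat D)\ge1-(R+|D|)\exp\Big\{-\frac{c^2n^{1-2\tau}}{18}\Big\}. \tag{3.1}$$
*If (C3) also holds, then for a constant $b>0$,*
$$P(D\subseteq\hat D)\ge1-O\big(p\exp\{-bn^{1-(2\tau+2\varepsilon+2\kappa)}+(\varepsilon+\kappa)\log n\}\big), \tag{3.2}$$
*and $P(D\subseteq\hat D)\to1$ whenever $\log p=O(n^\alpha)$ with $\alpha<1-2\tau$.*

**Theorem 3.2** (Sure screening property, mixed covariates)**.** *If each covariate is categorical or has a continuous distribution function, and (C2) holds, then*
$$P(D\subseteq\hat D)\ge1-\big(R+(2K+1)|D|\big)\exp\Big\{-\frac{c^2n^{1-2\tau}}{18(K+1)^2}\Big\}. \tag{3.3}$$
*If (C6) also holds, then for a constant $b>0$,*
$$P(D\subseteq\hat D)\ge1-O\big(p\exp\{-bn^{1-(2\tau+2\varepsilon+2\kappa+2\rho)}+(\varepsilon+\kappa)\log n\}\big), \tag{3.4}$$
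*and $P(D\subseteq\hat D)\to1$ whenever $\log p=O(n^\alpha)$ with $\alpha<1-2\tau-2\kappa$.*

Bounds (3.2) and (3.4) are those of Theorems 3.1 and 3.2 of [14], and our ranges of $\alpha$ contain the ranges given there. The exponent in (3.1) involves neither the number of classes nor the number of cells. The exponent in (3.3) depends on the slicing only through the number of cut points. A group of $s$ continuous covariates with $J$ slices each has $s(J-1)$ cut points, compared with $J^s$ cells.

**Theorem 3.3** (Ranking consistency property)**.** *Let the covariates be as in Theorem 3.2, and put $\Lambda=\max\{\log p,\log n\}$. If (C7) holds and $R^2N^2\Lambda/n\to0$, then*
$$\liminf_{n\to\infty}\Big\{\min_{g\in D}\hat e_g-\max_{g\in I}\hat e_g\Big\}\ge\delta\quad a.s.$$

Theorem 3.3 of [14] asserts that this lower limit is positive, under the growth condition
$$R^4N^4\Lambda/n^{1-2\rho}=O(1). \tag{3.5}$$
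Because $(R^2N^2\Lambda/n)^2=(R^4N^4\Lambda/n)(\Lambda/n)$, our growth condition follows from (3.5) as soon as $\log p=o(n)$. This is automatic if $\rho>0$, if $RN\to\infty$, or if $O(1)$ in (3.5) is read as $o(1)$. Without it the printed statement is false, as Model 2 shows.

## 4. Examples

In both models $R=J=2$, each group is a single covariate, and the covariates are independent and uniform on $(0,1)$. We take $P(Y=1\mid X)=3/4$ if $X_1\in A$ and $1/4$ otherwise, where $A$ is an interval of length $1/2$. Then $D=\{1\}$. Condition (C1) holds with $c_1=1/2$ and $c_2=3/2$, and (C4)–(C6) hold with $\tau=\varepsilon=\kappa=\rho=0$.

**Model 1: sure screening without (C2)**

Let $p=1$ and $A=(1/4,3/4]$. The two classes are equally likely in each slice, so $e_1=0$. By (A.2) in the Appendix, $\hat e_1\to0$ in probability. Hence $P(D\subseteq\hat D)\to0$ for every threshold $c>0$.

**Model 2: ranking consistency when $\log p$ has order $n$**

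Let $p=4^n+1$ and $A=(0,1/2]$. Then $e_1=1/(8\log2)$ and $e_g=0$ for $g>1$. Thus (C7), (3.5) and all other hypotheses of Theorem 3.3 of [14] hold.

For each $g>1$, the observations in the lower sample slice form a uniformly random subset of size $\lceil n/2\rceil$. These subsets are independent of each other and of the data on $(X_1,Y)$. Each equals the corresponding subset for $X_1$ with probability at least $2^{-n}$, and in that case $\hat e_g=\hat e_1$. The probability that none does is at most $(1-2^{-n})^{4^n}\le\exp(-2^n)$. By the Borel–Cantelli lemma, almost surely $\hat e_1-\max_{g\in I}\hat e_g\le0$ for all large $n$.

## 5. Conclusions

Under the minimum signal condition, the sure screening bound for GP-SIS follows by evaluating a least-squares criterion at the true class probabilities. Apart from the class frequencies, one bounded average has to be controlled for each active categorical group. Continuous covariates add one empirical frequency per cut point. A cell-by-cell estimate is used only for ranking consistency, where the gains of inactive groups must also be bounded from above.

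## References

1. L. Breiman, J. H. Friedman, R. A. Olshen, C. J. Stone, *Classification and regression trees*, Belmont, CA: Wadsworth, 1984.
2. G. W. Brier, Verification of forecasts expressed in terms of probability, *Mon. Weather Rev.*, **78** (1950), 1–3.
3. R. De Rosa, N. Cesa-Bianchi, Confidence decision trees via online and active learning for streaming data, *J. Artif. Intell. Res.*, **60** (2017), 1031–1055.
4. J. Fan, J. Lv, Sure independence screening for ultrahigh dimensional feature space, *J. R. Stat. Soc. Ser. B*, **70** (2008), 849–911.
5. H. He, G. Deng, Grouped feature screening for ultra-high dimensional data for the classification model, *J. Stat. Comput. Simul.*, **92** (2022). https://doi.org/10.1080/00949655.2021.1981901
6. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Am. Stat. Assoc.*, **58** (1963), 13–30.
7. J. M. Klusowski, P. M. Tian, Nonparametric variable screening with optimal decision stumps, 2020, arXiv:2011.02683.
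8. Q. Mai, H. Zou, The fused Kolmogorov filter: a nonparametric model-free screening method, *Ann. Stat.*, **43** (2015), 1471–1497.
9. L. Ni, F. Fang, Entropy-based model-free feature screening for ultrahigh-dimensional multiclass classification, *J. Nonparametr. Stat.*, **28** (2016), 515–530.
10. P.-H. Pham, C.-N. Tran, et al., MIST: reliable streaming decision trees for online class-incremental learning via McDiarmid bound, 2026, arXiv:2605.11617.
11. L. Rutkowski, L. Pietruczuk, P. Duda, M. Jaworski, Decision trees for mining data streams based on the McDiarmid's bound, *IEEE Trans. Knowl. Data Eng.*, **25** (2013), 1272–1279.
12. Y. Sang, X. Dang, Grouped feature screening for ultrahigh-dimensional classification via Gini distance correlation, 2023, arXiv:2304.08605.
13. H. Ta, H. T. Vu, Nearly optimal bounds for computing decision tree splits in data streams, 2026, arXiv:2604.20394.
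14. Z. Wang, G. Deng, H. Xu, Group feature screening based on Gini impurity for ultrahigh-dimensional multi-classification, *AIMS Math.*, **8** (2023), 4342–4362. https://doi.org/10.3934/math.2023216

## Appendix

**Proof of Proposition 2.1.** For probability vectors $v,v'\in\mathbb R^R$, expanding the squares gives
$$\sum_r v_r\|u_r-v'\|^2=1-\|v\|^2+\|v-v'\|^2 .$$
Take $v=m_j$ and $v'=a_j$, and sum with weights $w_j$:
$$L(a)=Gini(Y|X_g)+\sum_jw_j\|m_j-a_j\|^2 .$$
This proves the first statement. The second is the first applied to the empirical distribution of the pairs $(\hat z_i,y_i)$. □

**Proof of Proposition 2.2.** The losses lie in $[0,2]$, so $|\hat L(a)-\tilde L(a)|$ is at most twice the fraction of observations with $\hat z_i\ne z_i$. For each such observation there is a cut point $q$ for which the relevant covariate lies in exactly one of $(-\infty,q]$ and $(-\infty,\hat q]$. These half-lines are nested, so for a given $q$ the fraction of observations with this property is $|F_n(q)-F_n(\hat q)|$.

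Let $q$ be the $k/J$-th percentile. Since $F$ is continuous, $F(q)=k/J$ and almost surely there are no ties. Hence $F_n(\hat q)=\lceil nk/J\rceil/n$ is within $1/n$ of $F(q)$. Summing over $q$ gives the result. □

The same proof covers any definition of sample percentiles for which $|F_n(\hat q)-k/J|\le1/n$.

**Lemma 1** (Hoeffding's inequality [6])**.** *If $S$ is the average of $n$ independent random variables with values in $[0,1]$, then for $t>0$ each of $P(S-ES>t)$ and $P(S-ES<-t)$ is at most $e^{-2nt^2}$.*

**Proof of Theorem 3.1.** Proposition 2.1 gives $\hat L(\hat m)\le\hat L(m)$. Since $\sum_r(\hat p_r+p_r)=2$, every group, categorical or not, satisfies
$$\begin{aligned}
(e_g-\hat e_g)\log N_g&=\sum_r(\hat p_r+p_r)(\hat p_r-p_r)+\hat L(\hat m)-L(m)\\
&\le2\max_r(\hat p_r-p_r)+\hat L(m)-L(m).
\end{aligned}\tag{A.1}$$
The forecast $m$ is not random. Therefore $\tilde L(m)/2$ is an average of $n$ independent $[0,1]$-valued variables with mean $L(m)/2$. Likewise, $\hat p_r$ is such an average with mean $p_r$. By Lemma 1, with probability at least $1-(R+|D|)e^{-2nt^2}$,
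$$\hat p_r-p_r\le t\ \text{ for all } r,\qquad \tilde L(m)-L(m)\le2t\ \text{ for all } g\in D. \tag{$*$}$$

For categorical groups $\hat L=\tilde L$, so (A.1) and $(*)$ give $e_g-\hat e_g\le4t/\log2\le6t$ for all $g\in D$. Take $t=cn^{-\tau}/6$. Then (C2) gives $\hat e_g\ge cn^{-\tau}$ for all $g\in D$, which proves (3.1).

Under (C3) we have $R+|D|=O(pn^\varepsilon)$, and the remaining statements follow from (3.1). □

**Proof of Theorem 3.2.** Take $t=cn^{-\tau}/(6(K+1))$, so that the right side of (3.3) is
$$1-\big(R+(2K+1)|D|\big)e^{-2nt^2}.$$
If $t<1/n$, this is less than $1-3/e<0$ and there is nothing to prove. Assume that $t\ge1/n$.

By Lemma 1, with at least the displayed probability, $(*)$ holds and $|F_n(q)-F(q)|\le t$ at every cut point of every active group. Proposition 2.2 then gives $\hat L(m)\le\tilde L(m)+4Kt$ for these groups. By (A.1),
$$e_g-\hat e_g\le\frac{4(K+1)t}{\log2}\le cn^{-\tau}\qquad\text{for all }g\in D .$$
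Together with (C2), this proves (3.3).

Under (C6) we have $K+1\le N=O(n^\kappa)$. The error term in (3.3) is therefore $O\big(pn^{\varepsilon+\kappa}\exp\{-bn^{1-2\tau-2\kappa}\}\big)$ for some $b>0$, which gives the remaining statements. □

**Proof of Theorem 3.3.** Let $t\ge1/n$. By Lemma 1, outside an event of probability at most $2G(RN+K)e^{-2nt^2}\le4pRNe^{-2nt^2}$, every group satisfies
$$\Big|\frac1n\#\{i:z_i=j,\ y_i=r\}-P(Z=j,Y=r)\Big|\le t,\qquad|F_n(q)-F(q)|\le t$$
for all $j$, $r$ and $q$. Suppose that these inequalities hold.

Summing over $j$ gives $|\hat p_r-p_r|\le Nt$, so $|\sum_r\hat p_r^2-\sum_rp_r^2|\le2Nt$. For every forecast $a$, we have $|\tilde L(a)-L(a)|\le2RNt$ because the losses lie in $[0,2]$, and $|\hat L(a)-\tilde L(a)|\le4Nt$ by Proposition 2.2. The minima of $\hat L$ and $L$ thus differ by at most $(2RN+4N)t$. By Proposition 2.1 and $R\ge2$,
$$|\hat e_g-e_g|\le\frac{(2RN+6N)t}{\log2}\le8RNt .$$
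Consequently, without using any of (C1)–(C7), for every $\eta\ge8RN/n$,
$$P\Big(\max_g|\hat e_g-e_g|>\eta\Big)\le4pRN\exp\Big\{-\frac{n\eta^2}{32R^2N^2}\Big\}. \tag{A.2}$$

Fix $\eta>0$. Since $R^2N^2\Lambda/n\to0$, for all large $n$ we have $\eta\ge8RN/n$, $pRN\le e^{2\Lambda}$ and $n\eta^2/(32R^2N^2)\ge4\Lambda$. The right side of (A.2) is then at most $4e^{-2\Lambda}\le4n^{-2}$. By the Borel–Cantelli lemma, $\max_g|\hat e_g-e_g|\to0$ almost surely, and (C7) completes the proof. □
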